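# Minimax Optimality of Diffusion Models for Infinite-Dimensional Data: Exact Wasserstein Exponents over γ-Smooth Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models on a Hilbert space were recently shown to converge at a polynomial rate when the data have a γ-smooth density ratio with respect to a Gaussian measure. The known exponents are capped by the decay of the covariance and come without lower bounds. We determine the minimax exponents of this problem in both $\mathcal W_1$ and $\mathcal W_2$. A single ReLU score matching estimator attains both, without knowing the smoothness or the reference covariance. The exponents do not depend on the covariance spectrum, and they strictly exceed the earlier ones for every admissible choice of parameters. For mixed smoothness $a_i=i$, for instance, the exponent of the squared risk rises from below $2/11$ to the optimal value $32/35$. We also show that the Gaussian tails can make estimation in $\mathcal W_2$ polynomially harder than in $\mathcal W_1$.

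## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are routinely trained on finely discretized functions, and they can be formulated directly on a Hilbert space (Pidstrigach et al., 2024). Their statistical efficiency in that setting is much less well understood, which leads to our question:

*How fast can an infinite-dimensional distribution be learned, and does score matching learn it that fast?*

**(Estimation error analysis)** In finite dimensions, Niles-Weed & Berthet (2022) found minimax Wasserstein rates for smooth densities. Oko et al. (2023) showed that diffusion models nearly attain the $\mathcal W_1$ rate when one network is trained on each block of a geometric time partition. This was extended to manifolds (Tang & Yang, 2024; Azangulov et al., 2024; Fu et al., 2026). These exponents vanish as the intrinsic dimension grows.

**(Infinite-dimensional analysis)** Okumoto & Suzuki (2022) introduced γ-smooth spaces, in which smoothness increases with the coordinate index. The closest work to ours is Anonymous (2026), who transferred these spaces to a Gaussian measure with eigenvalues $c_i\asymp i^{-2/r_0}$. The better bound in their Theorem 5.1 is

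$$\mathbb E\,\mathcal W_1^2=\tilde O\Big(n^{-\min\left\{\frac{(2-r_0)(a^\dagger-v)}{2(a^\dagger-v)+\kappa},\ \frac{2-r_0}{2+r_0}\right\}}\Big),\qquad v=(1/p-1/2)_+<a^\dagger. \tag{1}$$

Here $a^\dagger$ is the effective smoothness, $p$ is the integrability index, and $\kappa$ equals $9$ or $\log_23+8a^\dagger/a_1$. They ask for sharper rates, and for lower bounds deciding whether the dependence on $r_0$ is intrinsic. Their best $\mathcal W_2$ bound assumes, following Wang & Wang (2024), a Lipschitz condition on the fitted score.

Ponnoprat & Imaizumi (2025) determined the minimax exponent of a different problem: estimating γ-smooth optimal transport maps on a compact Hilbert cube, with $p=2$ and $a^\dagger>1/2$. Their exponent (equation (4.6) of the revised version) equals our $\theta_1$ in the case $b=0$, so that expression is due to them. Their results do not concern score matching, Gaussian references or $p<2$.

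Our contributions are as follows.

- We prove upper bounds $n^{-\theta_r+o(1)}$ on $\mathbb E\,\mathcal W_r^2$, $r=1,2$, for one adaptive score matching estimator. They improve (1) polynomially throughout its range. They require no derivative bounds on the density ratio, no eigenvalue decay rate and no Lipschitz condition on the fitted score.
- We prove matching lower bounds, both with and without the derivative bounds of Anonymous (2026). Hence neither $\kappa$ nor $r_0$ is intrinsic.
- We show that $\theta_1$ does not depend on $p$, whereas $\theta_2$ can be strictly smaller when $p<2$.

## 2 Preliminaries

Throughout, $n$ is large and

$$\ell=\lceil\log n\rceil,\qquad d=\lceil\ell^{\log\ell}\rceil,\qquad k_0=\lceil\log\ell\rceil .$$

Thus $d=n^{o(1)}$, but $d$ eventually exceeds every fixed power of $\ell$. We write $A\lesssim B$ for an inequality up to a constant, and $A\preceq B$ for $A\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. All such statements are uniform over the distribution class and over all indices.

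### 2.1 Forward and reverse processes

Let $H$ be the space of square-summable sequences. The known noise covariance is $C=\mathrm{diag}(c_i)$, with $0<c_i\le1$ and $\sum_ic_i<\infty$. The forward process is

$$dX_t=-X_t\,dt+\sqrt{2C}\,dW_t,\qquad X_0\sim P_0.$$

Other noise schedules are deterministic time changes of this one. In the whitened coordinates $Z_{t,i}=X_{t,i}/\sqrt{c_i}$ we have $Z_t=e^{-t}Z_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi$ is standard Gaussian.

Choose $d_{\rm out}\ge d$ with $\sum_{i>d_{\rm out}}c_i\le1/n$. Divide the retained coordinates into *groups*: the *head* $\{1,\dots,d\}$ and the singletons $\{i\}$, $d<i\le d_{\rm out}$. For a fixed group $G$, let $\pi_t$ denote the law, and the density, of $Z_t$ restricted to $G$. Put

$$g^*(z,t)=z+\nabla\log\pi_t(z),\qquad \underline T=4^{-\ell},\qquad\overline T=4\ell .$$

By Haussmann & Pardoux (1986), $Y_t=Z_{\overline T-t}$ solves

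$$dY_t=\big(-Y_t+2g(Y_t,\overline T-t)\big)dt+\sqrt2\,dW_t,\qquad0\le t\le\overline T-\underline T, \tag{2}$$

with $g=g^*$.

### 2.2 Class of neural networks and score estimator

Following Oko et al. (2023), we split time into the blocks $I_0=[1,\overline T]$ and $I_m=[4^{-m},4^{1-m})$, $1\le m\le\ell$. For the head, we also split $\mathbb R^d$ into *regions* $V$ by cutting each of the first $k_0$ axes at the integers $-\ell,\dots,\ell$. There are $(2\ell+2)^{k_0}\preceq1$ regions. A singleton group has the single region $\mathbb R$.

**Definition 2.1 (Score networks).** The class $\mathcal S_m$ consists of the ReLU networks $\mathbb R^G\times\mathbb R\to\mathbb R^G$ with depth at most $d$, width at most $n^2$ and parameters in $[-e^d,e^d]$, followed by coordinatewise clipping to $[-2^m\ell^2,2^m\ell^2]$. The number of nonzero parameters is denoted by $\|g\|_0$.

Given whitened i.i.d. observations $Z_0^1,\dots,Z_0^n$, put $Z_t^i=e^{-t}Z_0^i+\sigma_t\xi$. For each group, block and region, let $\hat g_{m,V}$ be a measurable minimizer over $\mathcal S_m$ of

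$$\frac1n\sum_{i=1}^n\int_{I_m}\mathbb E_\xi\Big[1_V(Z_t^i)\,\big|g(Z_t^i,t)-Z_t^i+\xi/\sigma_t\big|^2\Big]dt+\frac{d^4\|g\|_0}{n}. \tag{3}$$

A minimizer exists by compactness and lower semicontinuity. The first term is the denoising loss of the score model $g(z,t)-z$, in the norm that Anonymous (2026) call Option 2.

Let $\hat g=\hat g_{m,V}$ on $V\times I_m$. Run (2) with $g=\hat g$ from $\mathcal N(0,I)$, and call the terminal law $\hat\pi$. It is well defined because $\hat g$ is bounded. We run the groups independently, multiply coordinate $i$ by $\sqrt{c_i}$, and set the remaining coordinates to zero. The resulting law on $H$ is $\hat P$. It depends only on $C$ and the data.

## 3 γ-Smooth Classes and Their Rate Exponents

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The functions

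$$\psi_l(y)=\prod_i\big[\cos(2\pi l_i\Phi(y_i))-\sin(2\pi l_i\Phi(y_i))\big],$$

indexed by finitely supported integer sequences, form an orthonormal basis of $L^2(\mu)$. For a finitely supported sequence $s$ of nonnegative integers, let $\delta_s$ project onto the $\psi_l$ with $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$ for all $i$. For $p,q\in[1,\infty]$, set

$$\|f\|_{\mathcal F^\gamma_{p,q}}=\Big(\sum_s2^{q\gamma(s)}\|\delta_sf\|_p^q\Big)^{1/q},$$

with a supremum when $q=\infty$.

**Assumption 3.1 (Smoothness).** We have $0<a_1\le a_2\le\cdots$ and $a_i\gtrsim i^\eta$, and one of the following holds.

- **Mixed:** $\gamma(s)=\sum_ia_is_i$ and $\eta>0$. Here $a^\dagger=a_1$.
- **Anisotropic:** $\gamma(s)=\max_ia_is_i$ and $\eta>1$. Here $a^\dagger=(\sum_i1/a_i)^{-1}$.

On nonnegative real sequences, $\gamma$ is monotone, homogeneous and subadditive, and $\gamma(s)\ge a^\dagger|s|_1$.

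**Definition 3.2 (Distribution classes).** Fix $K\ge1$, $R_\rho>1$ and $L,\delta_0>0$. The class $\mathcal D_0$ consists of the laws $P_0=\rho_0\cdot\mathcal N(0,\mathrm{diag}(\lambda_ic_i))$ with $\lambda_i\in[1/K,K]$ and $\rho_0(x)=f\big((x_i/\sqrt{\lambda_ic_i})_i\big)$, where

$$\|f\|_{\mathcal F^\gamma_{p,q}}\le R_\rho,\qquad\|f-1\|_\infty\le1/2 .$$

The subclass $\mathcal D_2$ also requires that $C\nabla\rho_0$ be $L$-Lipschitz and that $\|\partial_if\|_\infty\le Li^{-1/2-\delta_0}$.

The bound (1) concerns $\mathcal D_2$. For $b\in\{0,2\}$, let $\mathcal K$ be the set of nonnegative real tuples $(s,m,u,\alpha)$, with $s$ a finitely supported sequence and $2\alpha+|s|_1>0$, such that

$$\sum_i(s_i-m)_+\le u\le|s|_1,\qquad\alpha\ge bm,\qquad\alpha+u/p\ge\gamma(s).$$

The exponents of $\mathcal D_b$ are

$$\theta_r=\inf_{\mathcal K}\frac{2m+2\alpha+2u/r}{2\alpha+|s|_1},\qquad r=1,2. \tag{4}$$

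A tuple describes a perturbation of height $2^{-\alpha}$ on a set of mass $2^{-u}$, made of cells of mass $2^{-|s|_1}$ whose sides have length at least about $2^{-m}$. A coordinate with $s_i>m$ must then lie in the Gaussian tail, which explains the first constraint. Taking $s=0$ and $m=u=0$ shows that $\theta_2\le\theta_1\le1$.

**Proposition 3.3 (Evaluation of the exponents).** Let $N_\gamma(\alpha)=\sup\{|s|_1:0\le s_i\le1,\ \gamma(s)\le\alpha\}$.

(a) For every $p$,
$$\theta_1=\inf_{\alpha\ge b,\ \alpha>0}\frac{2(\alpha+1)}{2\alpha+N_\gamma(\alpha)}.$$
In the anisotropic case, $N_\gamma(\alpha)=\sum_i\min\{1,\alpha/a_i\}$. In the mixed case, $N_\gamma$ linearly interpolates the values $N_\gamma(a_1+\dots+a_k)=k$, $k\ge0$.

(b) We have $\theta_2=\theta_1$ if $p\ge2$, and also in the mixed case if $v\le a^\dagger$.

(c) If $v\le a^\dagger$, then $\theta_2\ge2a^\dagger/(2a^\dagger+1)$.

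The proof is in Appendix A.

## 4 Approximation of the Score

For a group, block and region, define

$$\mathcal R_{m,V}(g)=\int_{I_m}\int_V|g-g^*|^2\,d\pi_t\,dt,\qquad \mathcal A_{m,V}=\inf_{g\in\mathcal S_m}\Big\{\mathcal R_{m,V}(g)+\frac{\|g\|_0+1}{n}\Big\}.$$

Let $w_{m,V}$ be the probability that the forward process visits $V$ during $I_m$.

**Theorem 4.1 (Approximation error and network size).** Under Assumption 3.1, the following hold uniformly over $P_0\in\mathcal D_b$.

(i) For the head, $\mathcal A_{m,V}\preceq4^mn^{-\theta_2}$.

(ii) For the head, $w_{m,V}\,\mathcal A_{m,V}\preceq4^mn^{-\theta_1}$ if $v\le a^\dagger$.

(iii) For a singleton, $\mathcal A_{m,V}\preceq1/n$.

**Proof Sketch.** We expand $f$ in piecewise polynomials of the Gaussian coordinates. On $I_m$, the noise removes all details finer than $2^{-m}$. Among the remaining cells, we keep those whose squared contribution exceeds $1/n$. Cells of comparable height give a point of $\mathcal K$, so (4) bounds their total cost. The Gaussian convolution of one polynomial piece has a closed form, which a network of size $n^{o(1)}$ evaluates whatever the resolution. This is what removes $\kappa$. Appendices B and C give the proof.

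## 5 Estimation Error Bounds

**Theorem 5.1 (Upper bound).** Let Assumption 3.1 hold, with $p,q\in[1,\infty]$ and $b\in\{0,2\}$. Then

$$\sup_{P_0\in\mathcal D_b}\mathbb E\,\mathcal W_2^2(P_0,\hat P)\le n^{-\theta_2+o(1)}.$$

If $v\le a^\dagger$, the same estimator satisfies

$$\sup_{P_0\in\mathcal D_b}\mathbb E\,\mathcal W_1^2(P_0,\hat P)\le n^{-\theta_1+o(1)}.$$

**Theorem 5.2 (Lower bound).** Let Assumption 3.1 hold, with $p,q\in[1,\infty]$, $b\in\{0,2\}$ and $r\in\{1,2\}$. Then

$$\inf_{\tilde P}\sup_{P_0\in\mathcal D_b}\mathbb E\,\mathcal W_r^2(P_0,\tilde P)\ge n^{-\theta_r-o(1)},$$

where the infimum is over all estimators. This remains true when it is known that all $\lambda_i=1$.

The proofs are in Appendices D and E.

Every $\mathcal W_1^2$ and $\mathcal W_2^2$ exponent in Anonymous (2026) is at most $2(a^\dagger-v)/(2(a^\dagger-v)+\kappa)$. Since $\kappa>1$, Proposition 3.3(c) shows that $\theta_1$ and $\theta_2$ are strictly larger. The following values hold for both choices of $b$.

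| Smoothness | Exponent in (1) | $\theta_1$ | $\theta_2$ |
|---|---|---|---|
| mixed, $a_i=i$, any $p$ | $<2/11$ | $32/35$ | $32/35$ |
| anisotropic, $a_i=i^2$, $p\ge2$ | $<0.16$ | $0.849\ldots$ | $0.849\ldots$ |
| anisotropic, $a_i=i^2$, $p=1$ | $<0.04$ | $0.849\ldots$ | $<0.812$ |

The infimum in Proposition 3.3(a) is attained at $\alpha=15$ in the first row and at $\alpha=9$ in the others. For the last entry, use $m=1$, $u=37/4$, $\alpha=2$ and a long truncation of $s_i=9/i^2$ in (4). This perturbation lives in the tails of the first two coordinates, and it separates the two minimax rates.

**Proof Sketch.** An oracle inequality gives $\mathbb E\,\mathcal R_{m,V}(\hat g_{m,V})\preceq\mathcal A_{m,V}$. The next lemma discounts errors made at small noise, which cancels the factor $4^m$ in Theorem 4.1. For $r=1$, it also discounts errors made in rarely visited regions.

**Lemma 5.3 (Wasserstein error by noise level and region).** For every group, every choice of $\hat g_{m,V}\in\mathcal S_m$ and $r\in\{1,2\}$,

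$$\mathcal W_r(\pi_0,\hat\pi)\preceq n^{-1/2}+\sum_{m,V}2^{-m}\,w_{m,V}^{1/r-1/2}\,\mathcal R_{m,V}(\hat g_{m,V})^{1/2}.$$

Singleton $i$ then contributes $c_in^{-1+o(1)}$ to the squared distance. These contributions are summable, so $r_0$ disappears.

## 6 Conclusion

We found the minimax Wasserstein exponents for γ-smooth density ratios and showed that penalized score matching attains them adaptively. The covariance spectrum has no effect on them.

**Limitations and future work.** The bounds match up to $n^{o(1)}$, and we do not identify this factor. The estimator uses separate networks for different blocks and regions, so we make no optimality claim for the architecture of Anonymous (2026). As in that work, the loss is minimized exactly and the sampler runs in continuous time. For $v>a^\dagger$, which lies outside the range of (1), we determine the $\mathcal W_2$ exponent but only place the $\mathcal W_1$ exponent in $[\theta_2,\theta_1]$.

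## A Basic Lemmas

### A.1 Proof of Proposition 3.3

Let $(s,m,u,\alpha)\in\mathcal K$. Since $0\le|s|_1-u\le\sum_i\min\{s_i,m\}$, there is $s'$ with $0\le s'_i\le\min\{s_i,m\}$ and $|s'|_1=|s|_1-u$. Put $\alpha'=\alpha+u/r$. Passing to $(s',m,0,\alpha')$ preserves the numerator in (4) and does not decrease the denominator.

The new tuple lies in $\mathcal K$ if $p\ge r$, because then $\alpha'\ge\gamma(s)$. It also lies in $\mathcal K$ in the mixed case with $r=2$ and $v\le a_1$, because then

$$\alpha'\ge\gamma(s)-vu\ge\gamma(s)-a_1u\ge\gamma(s').$$

In these cases we may take $u=0$, and the ratio no longer involves $r$ or $p$. If $m=0$, the ratio is $1$. Otherwise we rescale to $m=1$ and maximize $|s|_1$. Since $N_\gamma(\alpha)>2$ for large $\alpha$, this gives (a) and (b). The formulas for $N_\gamma$ follow by filling the coordinates separately in the anisotropic case, and in order in the mixed case.

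For (c), we have $2/p\le2v+1\le2a^\dagger+1$, so

$$2\alpha+|s|_1\ge(2a^\dagger+1)|s|_1-2u/p\ge(2a^\dagger+1)(|s|_1-u).$$

For $r=2$, one minus the ratio in (4) is therefore at most $(|s|_1-u)/(2\alpha+|s|_1)\le1/(2a^\dagger+1)$. ∎

### A.2 Evolution of the density ratio

We use the Gaussian representation of Anonymous (2026, Lemmas A.6 and G.1). For a vector $\varrho$ with entries in $(0,1)$, put $\varsigma_i=(1-\varrho_i^2)^{1/2}$. With coordinatewise products, the Mehler operator and its derivative are

$$T_\varrho F(y)=\mathbb E\,F(\varrho y+\varsigma\xi),\qquad\partial_iT_\varrho F(y)=\frac{\varrho_i}{\varsigma_i}\,\mathbb E[\xi_iF(\varrho y+\varsigma\xi)]. \tag{5}$$

On both $L^2(\mu)$ and $L^\infty$, these operators have norms at most $1$ and $1/\varsigma_i$, respectively. Moreover, $T_\varrho T_{\varrho'}=T_{\varrho\varrho'}$.

Fix a group $G$ and let $\bar f=\mathbb E_\mu[f\mid y_G]$. Put $\lambda_{t,i}=e^{-2t}\lambda_i+\sigma_t^2\in[1/K,K]$ and $\mu_t=\mathcal N(0,\mathrm{diag}(\lambda_t))$. Define

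$$\mathcal P_tF(z)=T_{\varrho(t)}F\big(z/\sqrt{\lambda_t}\big),\qquad\varrho_i(t)=e^{-t}\sqrt{\lambda_i/\lambda_{t,i}},\qquad\varsigma_i(t)=\sigma_t/\sqrt{\lambda_{t,i}}.$$

Gaussian conditioning gives $\rho_t:=d\pi_t/d\mu_t=\mathcal P_t\bar f\in[1/2,3/2]$. For $t\in I_m$ we have $4^{-m}/2\le\sigma_t^2\le8\cdot4^{-m}$, and hence

$$g_i^*=(1-1/\lambda_{t,i})z_i+\frac{\partial_i\rho_t}{\rho_t},\qquad|\partial_i\rho_t|\lesssim2^m,\qquad|g_i^*|\lesssim|z_i|+2^m. \tag{6}$$

We will also use $\sup I_m\le4\ell\,4^{-m}$.

Let $T^{(m)}$ be the Mehler operator with $\varsigma_i^2=4^{-m}/(4K)$ in every coordinate. For $t\in I_m$ we have $\varsigma_i(t)^2\ge4^{-m}/(2K)$. Hence $T_{\varrho(t)}=T_{\varrho'}T^{(m)}$ for some $\varrho'$ with $1-\varrho_i'^2\ge4^{-m}/(4K)$. The norm bounds after (5) now give

$$[F]_{m,V}^2:=\sup_{t\in I_m}\int_V\big(|\mathcal P_tF|^2+4^{-m}|\nabla\mathcal P_tF|^2\big)d\mu_t\ \lesssim\ d\,\|T^{(m)}F\|_2^2\ \le\ d\,\|F\|_2^2. \tag{7}$$

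## B Piecewise Polynomial Approximation of the Density Ratio

In Appendices B and C we assume $p\le2$. Replacing $p>2$ by $2$ enlarges the class and, by Proposition 3.3, changes neither exponent. The only consequence of the norm bound that we use is $\|\delta_\nu f\|_p\le R_\rho2^{-\gamma(\nu)}$.

### B.1 Truncation of interactions

Let $\varpi=1/(1+\eta)$ in the mixed case and $\varpi=1/\eta$ in the anisotropic case, so that $\varpi<1$. An integer sequence $\nu$ with $\gamma(\nu)\le\Gamma$ has $O(\Gamma^\varpi)$ nonzero entries. These have size $O(\Gamma)$ and sit at indices $O(\Gamma^{1/\eta})$. There are thus $e^{o(\Gamma)}$ such sequences, and

$$\sum_{\gamma(\nu)>\Gamma}2^{-\gamma(\nu)}\lesssim2^{-\Gamma/2}. \tag{8}$$

Let $\mathfrak S=\{S\subset\mathbb N:\gamma(1_S)\le12\ell\}$ and $k=\max_{S\in\mathfrak S}|S|\lesssim\ell^\varpi$. Every $S\in\mathfrak S$ lies in the head, and $|\mathfrak S|\le\ell^{O(k)}$. We repeatedly use $\ell^{O(k)}\preceq1$.

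With $E_i$ denoting integration over $y_i$, put

$$f_S=\prod_{i\in S}(I-E_i)\,\mathbb E_\mu[f\mid y_S]=\sum_{\operatorname{supp}\nu=S}\delta_\nu f,\qquad f^\circ=\sum_{S\in\mathfrak S}f_S .$$

Then $\|f_S\|_\infty\le2^{k+1}$ and $\|f^\circ\|_\infty\preceq1$. By (8), $\|f-f^\circ\|_1\lesssim2^{-6\ell}\le n^{-4.1}$. Interpolating between these bounds gives

$$\|f-f^\circ\|_2\le n^{-2}. \tag{9}$$

If $b=2$, the Lipschitz condition on $C\nabla\rho_0$ makes $\partial_if$ $KL$-Lipschitz in $y_i$. Hence $\partial_if_S$ is $2^kKL$-Lipschitz in $y_i$.

### B.2 Decomposition into components

We use the multiresolution of Alpert (1993), with degree $D=\ell^4$. Divide $[-\ell,\ell)$ into *base intervals* of length $1/\ell$. For a base interval $B$, put

$$\zeta_B=\Big\lfloor\inf_{y\in B}\frac{y^2}{2\log2}\Big\rfloor\le\ell^2 .$$

On $B$ we have $2^{-\zeta_B}\lesssim\varphi\le2^{-\zeta_B}$. Also $|\varphi(z)|\lesssim2^{-\zeta_B}$ for complex $z$ within distance $2/\ell$ of $B$.

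Split $B$ into $2^j$ equal cells. Let $\Pi_{B,j}$ be the $L^2(dy)$ projection onto the functions that vanish outside $B$ and are polynomials of degree at most $D$ on each cell. By the Legendre expansion, its kernel on a cell $I$ is bounded by $(D+1)^2/|I|$. Put $\Delta_{B,0}=\Pi_{B,0}$ and $\Delta_{B,j}=\Pi_{B,j}-\Pi_{B,j-1}$.

A *component* is a function

$$h=\Big(\bigotimes_{i\in S}\Delta_{B_i,j_i}\Big)f_S,\qquad S\in\mathfrak S,\quad B=\prod_{i\in S}B_i,\quad j\in\{0,\dots,\ell\}^S .$$

There are $\preceq1$ components. Write $\zeta=(\zeta_{B_i})_{i\in S}$. The component $h$ is a polynomial on each of $2^{|j|_1}$ product cells $Q$, and $\mu(Q)\le2^{-|j|_1-|\zeta|_1}$. Put $A_Q=\sup_Q|h|$.

**Lemma B.1 (Noise removes fine scales).** Let $f^{(m)}$ be the sum of the components with $|j|_\infty\le m$. Then $\|T^{(m)}(f^\circ-f^{(m)})\|_2$ is negligible.

*Proof.* Let $\Pi=\sum_B\Pi_{B,m}$ on the line, so that $f^{(m)}=\sum_S\Pi^{\otimes S}f_S$. In one dimension, $T^{(m)}$ has the kernel $x\mapsto\varsigma^{-1}\varphi((x-\varrho y)/\varsigma)$, with $\varsigma=2^{-m}/(2\sqrt K)$.

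This kernel is bounded by $2/\varsigma$ on the complex disc of radius $2|I|\le\varsigma$ about the center of any cell $I$. On $I$, it is therefore within $O(4^{-D}/\varsigma)$ of a polynomial of degree $D$. For bounded $F$, the function $F-\Pi F$ is orthogonal on $I$ to that polynomial. When $|y|\le\ell/2$, the kernel has negligible mass outside $[-\ell,\ell]$. Thus $T^{(m)}(F-\Pi F)$ is at most a negligible multiple of $\|F\|_\infty$ for $|y|\le\ell/2$. On the remaining set, which has negligible measure, it is $O(D^2\|F\|_\infty)$.

Now telescope $I-\Pi^{\otimes S}$ into $|S|$ terms, each containing one factor $I-\Pi$. The other projections have total $L^\infty$ norm at most $(D+1)^{2k}\preceq1$, and the other factors of $T^{(m)}$ are $L^2$ contractions. ∎

**Lemma B.2 (Heights of a component).** There is $\Xi\preceq1$ with the following property. For every component there is an integer vector $0\le\zeta'\le\zeta$ such that, with $s=j+\zeta'$,

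$$A_Q\le\Xi\,2^{-b|j|_\infty},\qquad\sum_QA_Q^p\le\Xi^p\,2^{|s|_1-p\gamma(s)}.$$

*Proof.* Each $\Delta_{B_i,j_i}$ has $L^\infty$ norm $O(D^2)$, which gives the first bound when $b=0$ or $j=0$. Otherwise, first apply the factor with the largest $j_i$. It annihilates affine functions on each parent cell, so the Lipschitz bound on $\partial_if_S$ gains the factor $4^{-j_i}$.

For the second bound, let $\|\cdot\|_{B,p}$ be the $L^p$ norm for the uniform probability measure on $B$. Work first in one dimension, and let $F$ be a combination of the $\psi_l$ with $|l|<2^\nu$. We have $\|F\|_{B,p}\lesssim(\ell2^{\zeta_B})^{1/p}\|F\|_p$. Also

$$\|F\|_\infty\le2^{(\nu+1)/2}\|F\|_2\le2^{(\nu+1)/2}\|F\|_\infty^{1-p/2}\|F\|_p^{p/2},$$

which gives Nikolskii's inequality $\|F\|_\infty\le2^{(\nu+1)/p}\|F\|_p$. Consequently

$$\|\Delta_{B,j}F\|_{B,p}\lesssim\ell D^2\,2^{\min\{\zeta_B,\nu\}/p}\|F\|_p. \tag{10}$$

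Suppose next that $j\ge1$ and $\nu\le j+\zeta_B$. On the disc of radius $4\cdot2^{-j}/\ell$ about the center of a parent cell, $|\operatorname{Im}\Phi|\lesssim2^{-j-\zeta_B}$. Hence $|\psi_l|\lesssim1$ on this disc, and Taylor approximation on the parent cell has error $O(4^{-D})$. Each coefficient of $F$ is at most $\sqrt2\|F\|_p$, so

$$\|\Delta_{B,j}F\|_{B,p}\lesssim2^{\ell+\ell^2}D^24^{-D}\|F\|_p. \tag{11}$$

By Fubini's theorem, these operator bounds multiply over the coordinates. Apply them to each term of $f_S=\sum_\nu\delta_\nu f$, noting that $|\zeta|_1\le\ell^3$.

By (8) and (10), the terms with $\gamma(\nu)>\ell^4$ contribute at most $2^{-\ell^4/3}$. There are $\ell^{O(k)}\preceq1$ other terms. Those to which (11) applies in some coordinate also contribute at most $2^{-\ell^4/3}$ in total.

Each remaining term has $\nu_i>j_i+\zeta_i$ whenever $j_i\ge1$. So $\nu\ge j+\zeta'$ for $\zeta'=\min\{\zeta,\nu\}$, and (10) yields

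$$\|h\|_{B,p}\preceq\max_{0\le\zeta'\le\zeta}2^{|\zeta'|_1/p-\gamma(j+\zeta')}.$$

The two remainders have been absorbed into the term $\zeta'=0$, since $\gamma(j)\le\ell\,\gamma(1_S)\le12\ell^2$.

Finally, the kernel bound shows that $A_Q$ is at most $(D+1)^{2k}$ times the average of $|h|$ over $Q$. Hence $\sum_QA_Q^p\preceq2^{|j|_1}\|h\|_{B,p}^p$. ∎

### B.3 Thresholding

In analogy with the ideal risk of Donoho & Johnstone (1994), define

$$\operatorname{cost}(h)=\sum_Q\min\{\mu(Q)A_Q^2,\ 1/n\}.$$

Let $h^\flat$ be the restriction of $h$ to the cells with $\mu(Q)A_Q^2>1/n$. Then $\|h-h^\flat\|_2^2\le\operatorname{cost}(h)$, and $h^\flat$ uses at most $n\operatorname{cost}(h)\preceq n$ cells.

**Lemma B.3 (Cost of a component).** Let $|j|_\infty\le m$.

(a) $\operatorname{cost}(h)\preceq4^mn^{-\theta_2}$.

(b) If $v\le a^\dagger$, then $\operatorname{cost}(h)\preceq4^m2^En^{-\theta_1}$, where $E=\sum_{i\in S,\,i\le k_0}\zeta_i$.

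(c) If $2^m<\ell^2$, then $\operatorname{cost}(h)\preceq1/n$.

*Proof.* In case (c) there are at most $\ell^{2k}\preceq1$ cells, which proves that claim.

For (a) and (b), take $\Xi$, $\zeta'$ and $s$ from Lemma B.2. Sort the cells with $A_Q>0$ by the integer $\alpha>b|j|_\infty$ for which $2^{-\alpha}<A_Q/\Xi\le2^{1-\alpha}$. All cells with $\alpha>\log_2n$ together cost $\preceq n^{-2}$. It therefore suffices to treat one nonempty class.

Write its cardinality as $2^{|s|_1-u}$. This lies between $1$ and $2^{|j|_1}$, so $|\zeta'|_1\le u\le|s|_1$. Lemma B.2 gives $\alpha+u/p\ge\gamma(s)$. Since $(s_i-|j|_\infty)_+\le\zeta'_i$, we obtain $(s,|j|_\infty,u,\alpha)\in\mathcal K$.

As $\mu(Q)\le2^{-|s|_1}$, the cost of the class is, for every $\theta\in[0,1]$,

$$\preceq2^{-u-2\alpha}\min\{1,\ 2^{2\alpha+|s|_1}/n\}\le2^{\theta(2\alpha+|s|_1)-u-2\alpha}\,n^{-\theta}. \tag{12}$$

With $\theta=\theta_2$, the definition (4) gives (a).

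For (b), write $u=|\zeta'|_1+u'$ with $0\le u'\le|j|_1$. Put

$$s'=(1-u'/|j|_1)\,j,\qquad\alpha'=\alpha+|\zeta'|_1+u'/2,$$

with $s'=0$ if $j=0$. Using $\gamma(j)\ge a^\dagger|j|_1$, we get

$$\alpha'\ge\alpha+u/p-vu'\ge\gamma(j)-a^\dagger u'\ge\gamma(s').$$

Hence $(s',|j|_\infty,0,\alpha')\in\mathcal K$. Moreover $2\alpha'+|s'|_1\ge2\alpha+|s|_1$, so

$$\theta_1(2\alpha+|s|_1)\le2m+2\alpha'=2m+2\alpha+u+|\zeta'|_1 .$$

By (12), the class costs $\preceq4^m2^{|\zeta'|_1}n^{-\theta_1}$.

We may assume $u+2\alpha\le\log_2n$, since otherwise the class costs $\preceq1/n$. Then $\gamma(s)\le\log_2n$. The sum $\sum_{i>k_0}s_i$ is at most $\gamma(s)/a_{k_0}$ in the mixed case and $\gamma(s)\sum_{i>k_0}1/a_i$ in the anisotropic case. Both are $o(\log n)$. Thus $2^{|\zeta'|_1}\preceq2^E$. ∎

## C Construction of the Networks and Proof of Theorem 4.1

### C.1 From circuits to networks

**Lemma C.1.** Consider a circuit of depth $\ell^{O(1)}$ with $N$ inputs and gates, each gate being one of

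$$\text{a constant},\quad x+y,\quad xy,\quad\max\{x,y\},\quad1/x,\quad\sqrt x,\quad e^{-x}\ (x\ge0),\quad\Phi(x).$$

Suppose that, on some domain, all values are at most $\exp(\ell^{O(1)})$ in modulus and all arguments of $1/x$ and $\sqrt x$ are at least $\exp(-\ell^{O(1)})$. Then some ReLU network approximates every output within $n^{-1}$ on that domain. It has depth $\ell^{O(1)}$ and $N\ell^{O(1)}$ nonzero parameters, each bounded by $\exp(\ell^{O(1)})$.

*Proof.* Multiplication on $[-1,1]^2$, and the reciprocal and square root on $[\varepsilon,1/\varepsilon]$, can be approximated within $\varepsilon$ by ReLU networks whose size and log-weights are polynomial in $\log(1/\varepsilon)$ (Yarotsky, 2017; Oko et al., 2023, Appendix F). Rescaling extends multiplication to the stated range. Constants, sums and maxima are represented exactly.

Clip the arguments of each gate to their stated range. Each gate is then $\exp(\ell^{O(1)})$-Lipschitz. An error $\varepsilon$ per gate therefore causes an output error of at most $\varepsilon\exp(\ell^{O(1)})$, so it suffices to take $\log(1/\varepsilon)=\ell^{O(1)}$.

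For $e^{-x}$ and $\Phi$, clip the argument to modulus $\log(1/\varepsilon)$ and use a Taylor polynomial of degree $O(\log^2(1/\varepsilon))$. This is a circuit of the kind just treated. Finally, carrying values across layers through $x=x_+-(-x)_+$ multiplies the size by at most a constant times the depth. ∎

A *term* is a function $c\prod_{i\in S}y_i^{\beta_i}1_{J_i}(y_i)$, where $S\in\mathfrak S$, $\beta_i\le D$, the $J_i\subset[-\ell,\ell]$ are intervals and $|c|\le\exp(\ell^{O(1)})$. The restriction of a component to one cell is a sum of $\preceq1$ terms. Indeed, its Legendre coefficients are $\preceq1$, and expanding the rescaled Legendre products into monomials multiplies them by at most $\exp(O(kD\ell))$.

The next lemma follows the diffused-basis idea of Oko et al. (2023).

**Lemma C.2.** If $F$ is a sum of $N\preceq n$ terms in the coordinates of $G$, then

$$\mathcal A_{m,V}\preceq[\bar f-F]_{m,V}^2+(N+1)/n .$$

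*Proof.* Put

$$\tilde g_i=(1-1/\lambda_{t,i})z_i+\frac{\partial_i\mathcal P_tF}{\max\{\mathcal P_tF,1/2\}}.$$

By (6), $|\tilde g_i-g_i^*|\lesssim|\partial_i\mathcal P_t(\bar f-F)|+2^m|\mathcal P_t(\bar f-F)|$. Since $|I_m|\le4\ell\,4^{-m}$, this gives $\mathcal R_{m,V}(\tilde g)\preceq[\bar f-F]_{m,V}^2$.

The operator $\mathcal P_t$ factorizes on each term. In one coordinate,

$$T_\varrho\big(y^\beta1_{[y_0,y_1)}\big)(y)=\sum_{i=0}^\beta\binom\beta i(\varrho y)^{\beta-i}\varsigma^i\int_{(y_0-\varrho y)/\varsigma}^{(y_1-\varrho y)/\varsigma}x^i\varphi(x)\,dx .$$

By (5), the derivative has the same form, with $x^{i+1}$ in the integral and an extra factor $\varrho/\varsigma$. The primitives $\Psi_i(x)=\int_{-\infty}^xt^i\varphi(t)\,dt$ satisfy

$$\Psi_0=\Phi,\qquad\Psi_1=-\varphi,\qquad\Psi_i=-x^{i-1}\varphi+(i-1)\Psi_{i-2}.$$

We have $\varsigma\gtrsim2^{-\ell}$ and $D=\ell^4$. Summing the terms along binary trees, we see that on $[-\ell,\ell]^G\times I_m$ the function $\tilde g$ is a circuit as in Lemma C.1, with $(N+d)\ell^{O(1)}$ gates.

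The resulting network obeys the bounds of Definition 2.1. On $[-\ell,\ell]^G$, clipping does not increase its distance from $g^*$, by (6). The complement of this cube contributes a negligible amount to the risk. ∎

### C.2 Proof of Theorem 4.1

**(iii)** For a singleton, $\mathbb E_\mu[f^\circ\mid y_G]=1$, so (9) gives $\|\bar f-1\|_2\le n^{-2}$. Apply Lemma C.2 and (7) with $F=1$.

**(i)** For the head, (9) gives $\|\bar f-f^\circ\|_2\le n^{-2}$. Take $F=\sum h^\flat$, summed over the components with $|j|_\infty\le m$. Then

$$\bar f-F=(\bar f-f^\circ)+(f^\circ-f^{(m)})+\sum(h-h^\flat).$$

By (7) and Lemmas B.1 and C.2,

$$\mathcal A_{m,V}\preceq\frac1n+\sum_h\operatorname{cost}(h). \tag{13}$$

Now apply Lemma B.3(a).

**(ii)** If $2^m<\ell^2$, use (13) and Lemma B.3(c). So suppose $2^m\ge\ell^2$, which gives $t\le4/\ell^4$ on $I_m$. Put

$$|z|_\lambda^2=\sum_{i\le k_0}z_i^2/\lambda_i,\qquad R=\inf_{z\in V}|z|_\lambda .$$

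Outside an event of negligible probability, $|Z_t-Z_0|_\lambda\le1$ for all $t\le4/\ell^4$. Gaussian concentration and $f\le3/2$ give $\Pr(|Z_0|_\lambda\ge\sqrt{k_0}+x)\le\frac32e^{-x^2/2}$ for $x\ge0$. Since $\sqrt{\ell k_0}=o(\log n)$,

$$w_{m,V}\preceq\exp\big(-\tfrac12\min\{R,3\sqrt\ell\}^2\big). \tag{14}$$

If $R>3\sqrt\ell$, then $w_{m,V}\preceq n^{-4}$. The zero network shows that $\mathcal A_{m,V}\preceq1$, and the claim follows.

Let $R\le3\sqrt\ell$. Then $V$ is a unit cube in the first $k_0$ coordinates, so $|z|_\lambda\le R+\sqrt{Kk_0}$ on $V$. Put $R'=R+\sqrt{Kk_0}+2$.

In $\mathcal P_th(z)$, the function $h$ is evaluated at a Gaussian point. Its $i$th coordinate has mean at most $e^t|z_i|/\sqrt{\lambda_i}$ in modulus and standard deviation $O(\ell^{-2})$. For $z\in V$, this point therefore lies in

$$\Omega=\Big\{y:\sum_{i\le k_0}y_i^2\le R'^2\Big\}$$

except with negligible probability. By (5), $[h]_{m,V}$ is negligible for every component whose box misses $\Omega$. We omit these components from $F$, and (13) holds with the sum restricted to the others.

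Each remaining component has $2^E\le e^{R'^2/2}\preceq e^{R^2/2}$. Lemma B.3(b) gives $\mathcal A_{m,V}\preceq4^me^{R^2/2}n^{-\theta_1}$. Multiplying by (14) finishes the proof. ∎

## D Proof of Theorem 5.1: The Upper Bound

### D.1 An oracle inequality

The following is a standard penalization argument (Barron et al., 1999), with the network covering bound of Schmidt-Hieber (2020).

**Lemma D.1.** $\mathbb E\,\mathcal R_{m,V}(\hat g_{m,V})\lesssim d^4\mathcal A_{m,V}$.

*Proof.* Drop the subscripts. For fixed $z_0$, put $Z_t=e^{-t}z_0+\sigma_t\xi$ and $\mathsf h=Z_t-\xi/\sigma_t$. Use the inner product $\langle\phi,\phi'\rangle_{z_0}=\int_{I_m}\mathbb E_\xi[1_V(Z_t)\,\phi\cdot\phi']\,dt$. The excess loss is

$$F_g(z_0)=\langle g-g^*,\ g+g^*-2\mathsf h\rangle_{z_0}.$$

Since $\mathbb E[\mathsf h\mid Z_t]=g^*(Z_t,t)$, we have $\mathbb EF_g(Z_0)=\mathcal R(g)$.

By clipping and (6), the squared norms of $g$, $g^*$ and $\mathsf h$ are $\lesssim d\ell^5+\ell|z_0|^2$. Put $\bar F_g=F_g1\{|z_0|_\infty\le\ell\}$. The Cauchy–Schwarz inequality gives

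$$|\bar F_g|\lesssim d\ell^5,\qquad\mathbb E\bar F_g^2\lesssim d\ell^5\,\mathcal R(g),$$

and $\mathbb E\bar F_g-\mathcal R(g)$ is negligible, uniformly in $g$.

Changing every parameter by at most $\varepsilon$ changes a network on $[-2\ell,2\ell]^G\times I_m$ by at most $\varepsilon e^{O(d^2)}$. Choose the depth and the positions of the nonzero parameters, and round their values. This shows that the networks with $\|g\|_0\le N$ have an $n^{-2}$-net on this set, of log-cardinality $O((N+1)d^2)$. Passing to the net changes $\bar F_g$ and $\mathcal R(g)$ by $o(1/n)$.

Apply Bernstein's inequality, with a union bound over the nets and over $N$. For $x\ge0$, with probability at least $1-e^{-x}$, every $g$ satisfies

$$\Big|\frac1n\sum_i\bar F_g(Z_0^i)-\mathcal R(g)\Big|\le\frac{\mathcal R(g)}2+O(d\ell^5)\frac{(\|g\|_0+1)d^2+x}n\le\frac{\mathcal R(g)}2+\frac{d^4(\|g\|_0+1+x)}n .$$

If also all $|Z_0^i|_\infty\le\ell$, minimality in (3) gives, for every $g$,

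$$\tfrac12\mathcal R(\hat g)\le\tfrac32\mathcal R(g)+2d^4(\|g\|_0+1+x)/n .$$

Some observation violates $|Z_0^i|_\infty\le\ell$ only with negligible probability, and $\mathcal R\lesssim d\ell^5$ always. Integrating over $x$ completes the proof. ∎

### D.2 Proof of Lemma 5.3

We combine a stopped Girsanov transform, as used for diffusion models by Chen et al. (2023), with Theorem 1 of Peyre (2018). The latter states that probability measures on a Euclidean space satisfy

$$\mathcal W_2(\pi,\pi')\le2\sup\Big\{\Big|\int\phi\,d(\pi'-\pi)\Big|:\ \phi\text{ continuously differentiable},\ \int|\nabla\phi|^2d\pi\le1\Big\}. \tag{15}$$

Let $U=\overline T-\underline T$. Let $\mathbb P$ and $\mathbb Q$ be the path laws of (2) with $g=g^*$ and $g=\hat g$, both started from $\pi_{\overline T}$. Reverse time passes through the blocks in the order $m=0,1,\dots,\ell$. Let $t_m$ be the reverse time at which block $m$ starts.

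Both drifts have linear growth. By Girsanov's theorem (Karatzas & Shreve, 1991, Section 5.3), $d\mathbb Q/d\mathbb P=\Lambda_U$ for the $\mathbb P$-martingale defined by

$$d\Lambda_t=\sqrt2\,\Lambda_t\,(\hat g-g^*)(Y_t,\overline T-t)\cdot dW_t,\qquad\Lambda_0=1 .$$

Put $\tau=\inf\{t:\Lambda_t=2\}\wedge U$ and $\mathbb P'=\Lambda_\tau\mathbb P$. Then $\mathbb P'\le2\mathbb P$, and $\mathbb P'$ agrees with $\mathbb Q$ up to time $\tau$. Write $\pi'$ and $\pi''$ for the laws of $Y_U$ under $\mathbb P'$ and $\mathbb Q$. Expectations and norms below refer to $\mathbb P$.

**Step 1: Martingale increments.** Let $M_m$ be the increment of $\Lambda_{t\wedge\tau}$ over block $m$. Inserting $1_V(Y_t)$ into the stochastic integral splits it as $M_m=\sum_VM_{m,V}$. Itô's isometry gives $\|M_{m,V}\|_2^2\le8\mathcal R_{m,V}(\hat g_{m,V})$. Also, $M_{m,V}$ vanishes almost surely on paths that do not visit $V$ during the block. By Hölder's inequality,

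$$\|M_m\|_r\le\sqrt8\sum_Vw_{m,V}^{1/r-1/2}\,\mathcal R_{m,V}(\hat g_{m,V})^{1/2}. \tag{16}$$

**Step 2: Oscillation of paths.** Call a path *regular* if, for every $m$, its oscillation on $[t_m,U]$ is at most $d\,2^{-m}$.

Clipping gives $\int_{t_m}^U|\hat g|\,dt\lesssim\sqrt d\,\ell^32^{-m}$. Under $\mathbb Q$, variation of constants then gives $\sup_t|Y_t|\lesssim\sqrt d\,\ell^3$ outside an event of negligible probability. Outside another such event, the Brownian oscillation on $[t_m,U]$ is at most $\sqrt d\,\ell^22^{-m}$. Since $U-t_m\le4\ell\,4^{-m}$, the oscillation of $Y$ is then $\lesssim\sqrt d\,\ell^42^{-m}$, and the path is regular.

The forward equation gives the same conclusion under $\mathbb P$, and hence under $\mathbb P'$. Under all three laws, the fourth moment of $\sup_t|Y_t|$ is $\preceq1$. Irregular paths therefore contribute only negligible terms, which we omit in Steps 3 and 4.

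**Step 3: From $\pi_{\underline T}$ to $\pi'$.** For any integrable variables $\phi_m$ determined by the path up to time $t_m$, the martingale property gives

$$\int\phi\,d(\pi'-\pi_{\underline T})=\sum_m\mathbb E\big[M_m\,(\phi(Y_U)-\phi_m)\big].$$

For $r=1$, take $\phi$ to be 1-Lipschitz and $\phi_m=\phi(Y_{t_m})$. The $m$th term is at most $d\,2^{-m}\|M_m\|_1$.

For $r=2$, take $\phi$ as in (15) and $\phi_m=\mathbb E[\phi(Y_U)\mid Y_{t_m}]$. Under the Gaussian reference process, $Z_{\underline T}$ given $Z_t$ is Gaussian with covariance at most $K^2\sigma_t^2I$. The true conditional law is obtained by reweighting with $\rho_{\underline T}\in[1/2,3/2]$. By the perturbation argument of Holley & Stroock (1987), its Poincaré constant is at most $3K^2\sigma_t^2$. Hence

$$\|\phi(Y_U)-\phi_m\|_2^2\lesssim4^{-m}\int|\nabla\phi|^2d\pi_{\underline T}\le4^{-m}.$$

Kantorovich duality for $r=1$, and (15) with Cauchy–Schwarz for $r=2$, now give

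$$\mathcal W_r(\pi_{\underline T},\pi')\preceq\sum_m2^{-m}\|M_m\|_r. \tag{17}$$

**Step 4: From $\pi'$ to $\pi''$.** Let $\mathcal E_m$ be the event that $\tau<U$ and $\tau$ lies in block $m$. On this event, $\sum_{i\le m}M_i=1$. Hence

$$\mathbb Q(\mathcal E_m)=\mathbb P'(\mathcal E_m)\le2\Big(\sum_{i\le m}\|M_i\|_r\Big)^r .$$

The variable $Y_\tau$ has the same law under $\mathbb P'$ and $\mathbb Q$. Couple it with $Y_U$ under each of these measures. On regular paths in $\mathcal E_m$ we have $|Y_U-Y_\tau|\le d\,2^{-m}$, and the distance is zero when $\tau=U$. The triangle inequality gives

$$\mathcal W_r(\pi',\pi'')\lesssim d\sum_m2^{-m}\sum_{i\le m}\|M_i\|_r\preceq\sum_i2^{-i}\|M_i\|_r. \tag{18}$$

**Step 5: Endpoints.** The forward coupling gives $\mathcal W_2^2(\pi_0,\pi_{\underline T})\lesssim d\,\underline T\le d/n$.

Convexity of relative entropy gives $\mathrm{KL}(\pi_{\overline T}\|\mathcal N(0,I))\lesssim de^{-2\overline T}$. By Pinsker's inequality and data processing, $\mathrm{TV}(\pi'',\hat\pi)\preceq n^{-4}$. Both laws have fourth moments $\preceq1$. A maximal coupling and Cauchy–Schwarz then give $\mathcal W_2^2(\pi'',\hat\pi)\preceq n^{-2}$.

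Combining these two bounds with (16)–(18) proves the lemma. ∎

### D.3 Combining the groups

There are $\preceq1$ pairs $(m,V)$. Lemmas 5.3 and D.1 therefore give, for each group,

$$\mathbb E\,\mathcal W_r^2(\pi_0,\hat\pi)\preceq\frac1n+\max_{m,V}\ 4^{-m}w_{m,V}^{2/r-1}\mathcal A_{m,V}.$$

By Theorem 4.1, this is $\preceq n^{-\theta_r}$ for the head, provided $v\le a^\dagger$ when $r=1$. It is $\preceq1/n$ for every singleton.

Let $P'$ be the product of the head marginal of $P_0$ and the laws $\mathcal N(0,\lambda_ic_i)$, $i>d$. By (9), the density ratios of $P_0$ and $P'$ differ by at most $n^{-2}$ in $L^2$. A maximal coupling and Cauchy–Schwarz give

$$\mathcal W_2^2(P_0,P')\le2\int\|x\|_H^2\,d|P_0-P'|\lesssim n^{-2}.$$

In the same way, the whitened marginal of singleton $i$ is within $O(n^{-2})$ of $\mathcal N(0,\lambda_i)$ in $\mathcal W_2^2$.

Both $P'$ and $\hat P$ are product measures over the groups and the omitted coordinates. Coupling the factors separately, and using $c_i\le1$ on the head, we obtain

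$$\mathbb E\,\mathcal W_r^2(P_0,\hat P)\preceq n^{-\theta_r}+\frac1n\sum_{d<i\le d_{\rm out}}c_i+K\sum_{i>d_{\rm out}}c_i\preceq n^{-\theta_r}.\qquad∎$$

## E Proof of Theorem 5.2: The Lower Bound

Take all $\lambda_i=1$. Fix $(s,m,u,\alpha)\in\mathcal K$, scaled so that $2\alpha+|s|_1=1$, with $s$ supported in $\{1,\dots,k\}$ for some fixed $k\ge1$. Constants may depend on this tuple. We show that the minimax risk is at least

$$\ell^{-O(1)}\,n^{-(2m+2\alpha+2u/r)}. \tag{19}$$

The theorem follows by letting the tuple approach the infimum in (4).

**Step 1: Construction.** We work in the variables $\Phi(y_i)$, which are uniform on $[0,1]$. For $i\le k$, divide the interval

$$\big[\tfrac14n^{-(s_i-m)_+},\ \tfrac12n^{-(s_i-m)_+}\big]$$

into $\lceil n^{\min\{s_i,m\}}\rceil$ equal parts, each of length $\asymp n^{-s_i}$. By the first constraint of $\mathcal K$, we can select $N=\lceil n^{|s|_1-u}\rceil$ of the product cells $Q$. Each has mass $\asymp n^{-|s|_1}$.

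Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_Q$ be the product of its copies rescaled to the sides of $Q$. For $\omega\in\{\pm1\}^N$, put

$$f_\omega=1+AF_\omega,\qquad F_\omega=\sum_Q\omega_Q\chi_Q,\qquad A=n^{-\alpha}\ell^{-2k-1},$$

and let $P_\omega$ be the corresponding law. Then $\int f_\omega\,d\mu=1$ and $|f_\omega-1|\le1/2$.

**Step 2: Derivative bounds.** On the cells, $y_i\le0$ and $|y_i|\lesssim\sqrt\ell$. Mills' inequality gives

$$\varphi(y_i)\le(1+|y_i|)\Phi(y_i)\lesssim\sqrt\ell\,n^{-(s_i-m)_+}.$$

In the variables $y$, the first derivatives of $\chi_Q$ are therefore $O(\sqrt\ell\,n^m)$, and the second derivatives are $O(\ell n^{2m})$. If $b=2$, then $\alpha\ge2m$, so all first and second derivatives of $f_\omega$ tend to zero uniformly. Only $k$ fixed coordinates are involved, so the derivative conditions of $\mathcal D_2$ hold.

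**Step 3: The γ-smooth norm.** Regard $F_\omega$ as a periodic function on $[0,1]^k$. In one variable, $\delta_\nu$ has $L^p$ norm $O(1+\nu)$, by the bound on Lebesgue constants. For $\nu\ge1$, it annihilates trigonometric polynomials of degree below $2^{\nu-1}$. Fix an integer $\beta>a_k$. Jackson's inequality then gives

$$\|\delta_\nu F\|_p\lesssim(1+\nu)\,2^{-\beta\nu}\|F^{(\beta)}\|_p\qquad(\nu\ge1).$$

Use this bound in the coordinates with $\nu_i>s_i\log_2n$, and the Lebesgue bound in the others. The support of $F_\omega$ has mass $O(n^{-u})$, so

$$\|\delta_\nu F_\omega\|_p\lesssim n^{-u/p}\prod_{i\le k}(1+\nu_i)\,2^{-\beta(\nu_i-s_i\log_2n)_+}.$$

Blocks not supported in $\{1,\dots,k\}$ vanish. For the others, subadditivity gives

$$\gamma(\nu)\le\gamma(s)\log_2n+a_k\sum_i(\nu_i-s_i\log_2n)_+ .$$

Consequently

$$\sum_\nu2^{\gamma(\nu)}\|\delta_\nu F_\omega\|_p\lesssim\ell^{2k}n^{\gamma(s)-u/p}\le\ell^{2k}n^\alpha .$$

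Hence $\|f_\omega\|_{\mathcal F^\gamma_{p,q}}\le1+O(1/\ell)\le R_\rho$, and $P_\omega\in\mathcal D_b$.

**Step 4: Separation.** Suppose $\omega$ and $\omega'$ differ on $J\ge1$ cells. Let $\Omega$ be the union of these cells, and let $\phi=\sum\omega_Q\chi_Q$ over them. By Step 2, $\phi$ is $O(\sqrt\ell\,n^m)$-Lipschitz on $H$, and it vanishes outside $\Omega$. For any coupling $(X,X')$ of $P_\omega$ and $P_{\omega'}$, Hölder's inequality gives

$$\begin{aligned}AJn^{-|s|_1}&\lesssim\mathbb E[\phi(X)-\phi(X')]\lesssim\sqrt\ell\,n^m\,\mathbb E\big[\|X-X'\|_H\,1\{X\in\Omega\text{ or }X'\in\Omega\}\big]\\&\lesssim\sqrt\ell\,n^m\big(\mathbb E\|X-X'\|_H^r\big)^{1/r}\big(Jn^{-|s|_1}\big)^{1-1/r}.\end{aligned}$$

Therefore

$$\mathcal W_r(P_\omega,P_{\omega'})\gtrsim A\,\ell^{-1/2}n^{-m}\big(Jn^{-|s|_1}\big)^{1/r}. \tag{20}$$

**Step 5: Testing.** If $J=1$, the $\chi^2$ divergence between the two laws is $O(A^2n^{-|s|_1})=o(1/n)$. Their $n$-fold products are thus within $1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\hat\omega$ has expected Hamming error at least $N/4$ under some $\omega$.

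Given any $\tilde P$, let $\hat\omega$ minimize $\mathcal W_r(\tilde P,P_{\hat\omega})$. Then $\mathcal W_r(\tilde P,P_\omega)\ge\frac12\mathcal W_r(P_{\hat\omega},P_\omega)$. Since $2/r\ge1$, Jensen's inequality and (20) give

$$\max_\omega\mathbb E_\omega\mathcal W_r^2(\tilde P,P_\omega)\gtrsim A^2\ell^{-1}n^{-2m}\big(Nn^{-|s|_1}\big)^{2/r}.$$

As $Nn^{-|s|_1}\ge n^{-u}$, this proves (19). ∎
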